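# Diversified Ranking by Reinforced Random Walks: Divergence and Hardness on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DivRank diversifies PageRank by letting neighboring nodes compete for score. Tong, He, Wen, Konuru and Lin pointed out that two basic facts about it were unknown: what overall objective it optimizes, and whether it converges.

We give negative worst-case answers for every rational damping factor and self-link parameter strictly between 0 and 1, using only the uniform query vector and the uniform start. On some unweighted undirected graph, both versions of DivRank change their top-k list forever, and no continuous objective strictly improves at every non-stationary step of the pointwise version. On unweighted undirected graphs, it is PSPACE-hard to decide whether a node eventually stays in the top-k list. On undirected graphs with bounded degrees and bounded integer weights, finding an approximate stationary state by any method is PPAD-complete. Without restarts, in contrast, the pointwise version has an objective on every connected undirected graph.

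**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, theory

**Keywords:** Diversity, ranking, reinforced random walk, convergence, PPAD

## 1. INTRODUCTION

If we run a diversified ranking method for longer, will its list settle down? If it does, what is the list best at? For PageRank the iteration is a contraction, and its limit solves a linear system. For DRAGON [12], the list approximately maximizes an explicit goodness measure. For DivRank [7], the ranking method based on vertex-reinforced random walks, Tong et al. [12, Section 4.4] left both questions open.

The first question concerns the *measure*. On undirected graphs there is good reason to expect an objective, because Pemantle [9] showed that a quadratic function governs the reinforced walk with symmetric weights. DivRank adds the restarts of PageRank to this walk, and restarts normally make convergence easier to prove.

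The second question concerns *computation*. Even if the iteration misbehaves, its stationary states define a ranking. One might hope to reach them by averaging or by a better solver.

We show that both hopes fail. With any fixed restart probability strictly between 0 and 1, DivRank on an undirected graph can carry out general space-bounded computation. Our contributions, for all rational parameters in the open unit interval, are:

- *A simulation theorem*: DivRank on undirected graphs can approximately follow any system $\dot{\mathbf s}=-\mathbf s^3+\mathbf M\mathbf s+\mathbf q$, with no symmetry required of $\mathbf M$ (Theorem 1).
- *A counterexample* to convergence and to the existence of a continuous objective. On a weighted graph, the underlying random walk also diverges with positive probability (Theorem 2).
- *Hardness results*: predicting eventual top-k membership is PSPACE-hard (Theorem 3), and finding an approximate stationary state on weighted graphs is PPAD-complete (Theorem 4).

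Section 2 defines the problems. Section 3 gives the simulation and Section 4 applies it. Section 5 reviews related work and Section 6 concludes.

## 2. PROBLEM DEFINITIONS

**Table 1: Symbols**

| Symbol | Definition and Description |
|---|---|
| $n$, $k$ | number of nodes, length of the list |
| $\mathbf W$, $d(u)$ | symmetric weight matrix, weighted degree without the loop |
| $c$, $\alpha$ | damping factor, self-link parameter |
| $\kappa$ | $(1-\alpha)/\alpha$ |
| $\mathbf p$ | query vector, always uniform here |
| $\mathbf x_t$, $\mathbf y_t$ | score vector, reinforcement vector |
| $\mathbf A'$ | transpose of $\mathbf A$ |
| $\Vert\cdot\Vert$ | maximum norm |

Graphs are connected and undirected. Unless stated otherwise, $c,\alpha\in(0,1)$ are fixed rationals.

Before reinforcement, the DivRank walker stays in place with probability $1-\alpha$. Equivalently, each node has a loop of weight $\mathbf W(u,u)=\kappa d(u)$. A positive vector $\mathbf y$ defines the row-stochastic matrix

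$$\mathbf A_{\mathbf y}(u,v)=\frac{\mathbf W(u,v)\,\mathbf y(v)}{(\mathbf W\mathbf y)(u)}.\tag{1}$$

The *reinforced walk* restarts from $\mathbf p$ with probability $1-c$. Otherwise it moves according to $\mathbf A_{\mathbf y}$, where $\mathbf y(v)$ is one plus the number of visits to $v$ so far.

DivRank [7] replaces the visit counts by estimates. Starting from $\mathbf x_0=\mathbf y_0=\mathbf p$, it computes

$$\mathbf x_{t+1}=c\mathbf A_{\mathbf y_t}'\mathbf x_t+(1-c)\mathbf p,\qquad \mathbf y_{t+1}=(1-\eta_t)\mathbf y_t+\eta_t\mathbf x_{t+1},\tag{2}$$

and ranks the nodes by $\mathbf x_t$. As in [12], *RRW-a* is the cumulative version, with $\eta_t=1/(t+2)$. *RRW-b* is the pointwise version, with $\eta_t=1$. Thus RRW-b iterates

$$T(\mathbf x)=c\mathbf A_{\mathbf x}'\mathbf x+(1-c)\mathbf p.$$

A positive probability vector is *$\varepsilon$-stationary* if $\Vert T(\mathbf x)-\mathbf x\Vert\le\varepsilon/n$. An *objective* is a continuous function $\Phi$ on positive probability vectors such that $\Phi(T(\mathbf x))>\Phi(\mathbf x)$ whenever $T(\mathbf x)\ne\mathbf x$. It may depend on the graph in any way.

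PROBLEM 1. **(Objective and Convergence.)**

**Given:** *A graph.*

**Decide:** *Whether an objective exists, and whether $\mathbf x_t$ converges.*

PROBLEM 2. **(Eventual Top-k Membership.)**

**Given:** *A graph, a budget $k$, and a node whose membership in the top-k list of $\mathbf x_t$ is promised to be eventually constant.*

**Decide:** *Whether the node is eventually in the list.*

PROBLEM 3. **(Stationary Ranking.)**

**Given:** *A graph and a tolerance $\varepsilon>0$.*

**Find:** *An $\varepsilon$-stationary vector.*

## 3. THE PROPOSED SIMULATION

### 3.1 Design Objectives

We need to store a real number and to send it in one direction along an undirected edge.

For storage, two nodes $a_i,b_i$ compete for the same supply of score. Reinforcement is linear, so every split of the supply is nearly in equilibrium. The split is the stored number, and small forces can move it.

For direction, observe that the flow from $u$ in (1) is divided by $(\mathbf W\mathbf y)(u)$. We make this denominator much larger at $b_i$ than at $a_j$. An edge between them then lets $a_j$ affect $b_i$ with almost no reaction. The competition between $b_i$ and $a_i$ passes the effect on, so directed cycles become possible.

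Finally, the loops push a pair toward an unequal split, while the restarts push it toward an equal one. We cancel the linear parts of these two forces, which leaves a cubic term.

### 3.2 The Proposed Graph

A *network* with $N$ *units* consists of:

- an integer $K\ge50$;
- an $N\times N$ matrix $\mathbf M$ whose entries are multiples of $1/K$, with absolute row and column sums at most $K$;
- a rational vector $\mathbf q$ with $\Vert\mathbf q\Vert\le K$.

Its field is $F(\mathbf s)=-\mathbf s^3+\mathbf M\mathbf s+\mathbf q$, with the cube taken entrywise. A *trajectory* is a piecewise linear path $\mathbf s(\tau)$, $\tau\ge0$, such that $\Vert\mathbf s(0)\Vert\le1/K$ and $\Vert\dot{\mathbf s}-F(\mathbf s)\Vert\le1/K$ almost everywhere.

Let $C$ be a sufficiently large multiple of the denominator of $\kappa$, depending only on $c,\alpha$. Put

$$\sigma=\frac1{CK^3},\qquad\theta=\sigma^4,\qquad L=\sigma^{-8},\qquad t_0=\sqrt L,\qquad\ell=\frac{cL}2.$$

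In this section, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $c,\alpha$. They do not depend on $C,K,N$ or $t$.

For $i\ne j$, and with sums over $j\neq i$, define

$$\mu_{ij}=2\kappa\sigma^2\big(|M_{ij}|+|M_{ji}|+1_{|i-j|=1}\big),\qquad \nu_{ij}=\mu_{ij}-2\kappa\sigma^2M_{ij}\ge0,$$

$$\rho_i=\sum_j(\mu_{ij}+\nu_{ji}),\qquad\gamma_i=\frac{2+2\sigma^2M_{ii}}{2+\rho_i},$$

$$\beta_i=\frac2c\Big(2\sigma^3q_i-\gamma_i\rho_i-2\sigma^2\sum_j\gamma_jM_{ij}\Big).$$

Round $\beta_i$ to a multiple of $1/L$. The row and column sums of $\mu$ and $\nu$ are $O(\sigma^2K)$. Hence $\gamma_i=1+O(\sigma^2K)$ and $|\beta_i|\le1$.

Unit $i$ contributes a *pair* $P_i=\{a_i,b_i\}$, a *hub* $h_i$, $L$ *feeders*, and $n_i=\lceil(1-c)\kappa\ell^2/\gamma_i\rceil$ *leaves*. We call feeders and leaves *small nodes*. The edges are as follows.

| Edge | Weight |
|---|---|
| each feeder of unit $i$ to $a_i$ | $1+\beta_i/L$ |
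| each feeder of unit $i$ to $b_i$ | $1$ |
| $a_i$ to $h_i$ | $L^2$ |
| $b_i$ to $h_i$, and each leaf of unit $i$ to $h_i$ | $L^3$ |
| $a_i$ to $a_j$, for $i\neq j$ | $L^2\mu_{ij}$ |
| $b_i$ to $a_j$, for $i\neq j$ | $L^2\nu_{ij}$ |

The graph is connected, has $N\cdot\mathrm{poly}(K)$ nodes, and has degrees $\mathrm{poly}(K)$. Multiplying all weights by $L^2$ does not change (1), and makes them integers of size at most $L^5$.

The *signal* of a positive vector $\mathbf y$ is

$$s_i(\mathbf y)=\frac{z_i}{\sigma},\qquad\text{where}\quad z_i=\frac{\mathbf y(a_i)-\mathbf y(b_i)}{\mathbf y(a_i)+\mathbf y(b_i)}.$$

When analyzing this graph we multiply scores by $n/(1-c)$, so that a restart supplies 1 to each node. We also allow a small perturbation of (2):

$$\mathbf x_{t+1}=\mathbf 1+c\mathbf A_{\mathbf y_t}'\mathbf x_t,\qquad\mathbf y_{t+1}=(1-\eta_t)\mathbf y_t+\eta_t(\mathbf x_{t+1}+\boldsymbol\xi_t).\tag{3}$$

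A *run* follows RRW-a or RRW-b up to time $t_0$. Afterwards it may use any $\eta_t\in[0,1]$ with $\sum\eta_t=\infty$, and any $\Vert\boldsymbol\xi_t\Vert\le\theta$. In particular, RRW-a and RRW-b are runs.

### 3.3 Proofs and Analysis

Theorem 1 has three parts. By P1, the iteration follows the network. By P2, the top-k list reveals the signals. By P3, stationary states correspond to approximate zeros of the field.

THEOREM 1. **Simulation.** *For every network, the graph above has the following properties.*

*P1: In every run, the signals $\mathbf s(\mathbf y_t)$, $t\ge t_0$, form a trajectory when joined linearly with time steps $\eta_t\sigma^2/\ell$. Consecutive signals differ by at most $1/K$.*

*P2: For $t\ge t_0$, the node $a_i$ is in the top-$2N$ list of $\mathbf x_t$ if $s_i(\mathbf y_t)\ge1/10$, and is outside it if $s_i(\mathbf y_t)\le-1/10$.*

*P3: Every $(1-c)\theta$-stationary vector $\mathbf x$ satisfies $\Vert F(\mathbf s(\mathbf x))\Vert\le1/K$.*

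PROOF of *P1*. Write $\mathbf x^+=\mathbf 1+c\mathbf A_{\mathbf y}'\mathbf x$, $\ \mathbf x(P_i)=\mathbf x(a_i)+\mathbf x(b_i)$, and $H_i=cn_i/(1-c)$. Sums over feeders or leaves refer to unit $i$.

Call a vector *tame* if its entries are at least $1/2$ and it has mass $O(1)$ on each small node, $\Theta(L)$ on each pair, and $\Theta(L^2)$ on each hub. Call it *settled* if these masses are $1$, $2\ell$ and $H_i$ respectively, up to factors $1+O(\theta)$.

We use induction on time, assuming that all $|z_i|\le1/2$ so far. Steps 3 and 4 show that this persists.

*Step 1: orders of magnitude.* Suppose $\mathbf x\le R\mathbf y$. Since $(\mathbf W\mathbf y)(u)\ge\kappa d(u)\mathbf y(u)$, we have

$$\mathbf x(u)\mathbf A_{\mathbf y}(u,v)\le R\,\mathbf y(v)\,\frac{\mathbf W(u,v)}{\kappa d(u)}\qquad(u\ne v).$$

For a small node $v$, the last fraction sums to $O(L^{-2})$ over its neighbors. For $v\in P_i$, it sums to $O(\sigma^2K)$ over the neighbors other than feeders. Therefore

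$$\begin{aligned}
\mathbf x^+(v)&\le1+c\,\mathbf x(v)+O(RL^{-2})\,\mathbf y(v)\qquad(v\text{ small}),\\
\mathbf x^+(P_i)&\le2+c\,\mathbf x(P_i)+\textstyle\sum_{\rm feeders}\mathbf x+O(R\sigma^2K)\,\mathbf y(P_i),\\
\mathbf x^+(h_i)&\le1+c\,\mathbf x(h_i)+\textstyle\sum_{\rm leaves}\mathbf x+\mathbf x(P_i).
\end{aligned}\tag{4}$$

Take $C_1=2/(1-c)$. Choose constants $C_2,C_3$ so that (4), without its $O(\cdot)$ terms, preserves the three upper bounds $C_1$, $C_2L$, $C_3L^2$ with a constant factor to spare.

For lower bounds, suppose $\mathbf x,\mathbf y\ge1/2$ everywhere and $\mathbf y\le3C_1$ on small nodes. Then each small node avoids its loop with probability bounded below. So $\mathbf x^+(P_i)\ge C_0L$ and $\mathbf x^+(h_i)\ge C_0L^2$ for a constant $C_0>0$.

Up to an error $\theta$, the vector $\mathbf y_t$ is a convex combination of $\mathbf x_0,\dots,\mathbf x_t$. For $t\ge1$, the weight of $\mathbf x_0$ is at most $1/2$, so $\mathbf y_t$ obeys the same bounds up to a factor 3. Together with $|z_i|\le1/2$, this gives $\mathbf x_t\le R\mathbf y_t$ for an $R$ depending only on $C_0,\dots,C_3$. At $t=0$ we can take $R=1$.

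For large $C$, the $O(\cdot)$ terms in (4) fit into the spare room. Hence $\mathbf x_t$ and $\mathbf y_t$ are tame for $t\ge1$.

*Step 2: one update.* Let $\mathbf x,\mathbf y$ be tame. Up to factors $1+O(1/L)$, the vector $\mathbf W\mathbf y$ equals $\mathbf y(P_i)$ at a feeder, $L^2\mathbf y(h_i)$ at $a_i$, and $L^3\mathbf y(h_i)$ at $b_i$. A leaf moves to its hub, and a hub stays in place, with probability $1-O(1/L)$.

Put $\varphi(v)=\mathbf x^+(v)/\mathbf y(v)$ and

$$\Gamma_i=c\sum_{{\rm feeders}\ f}\frac{\mathbf x(f)}{(\mathbf W\mathbf y)(f)}=\Theta(1).$$

Listing the feeders, the restart, the loop and the nodes $a_j$ in that order, we get

$$\begin{aligned}
\varphi(a_i)&=\Big(1+\frac{\beta_i}L\Big)\Gamma_i+\frac1{\mathbf y(a_i)}+\frac{c\kappa(1+\rho_i)\mathbf x(a_i)}{\mathbf y(h_i)}+\sum_{j\ne i}\frac{c\mu_{ij}\mathbf x(a_j)}{\mathbf y(h_j)}+O(L^{-2}),\\
\varphi(b_i)&=\Gamma_i+\frac1{\mathbf y(b_i)}+\frac{c\kappa\,\mathbf x(b_i)}{\mathbf y(h_i)}+\sum_{j\ne i}\frac{c\nu_{ij}\mathbf x(a_j)}{\mathbf y(h_j)}+O(L^{-2}).
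\end{aligned}\tag{5}$$

The error terms include the flow from the nodes $b_j$, whose denominators carry an extra factor $L$. They also include the flow from $h_i$, whose degree is $\Theta(L^5)$. The same estimates give

$$\begin{aligned}
\mathbf x^+(v)&=1+O(1/L)\qquad(v\text{ small}),\\
\mathbf x^+(P_i)&=c\textstyle\sum_{\rm feeders}\mathbf x+O(1),\\
\mathbf x^+(h_i)&=c\,\mathbf x(h_i)+c\textstyle\sum_{\rm leaves}\mathbf x+O(L).
\end{aligned}\tag{6}$$

*Step 3: the initial phase.* By (6), the masses of $\mathbf x_t$ have relative error $O(1/L+c^t)$ from $1,2\ell,H_i$. Their running averages have relative error $O(1/L+1/t)$. So $\mathbf x_t,\mathbf y_t$ are settled at times $t_0-1$ and $t_0$. They remain settled, by (6) and the convex combination in (3).

For $t\ge t_0-1$ we thus have $\Gamma_i=1+O(\theta)$, and $\varphi=1+O(\theta)$ on the pairs. For $t\ge t_0$, both $\mathbf x_t$ and $\mathbf y_t$ therefore agree with $\mathbf y_{t-1}$ on pair nodes up to factors $1+O(\theta)$. It follows that

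$$\mathbf x_t(a_i),\ \mathbf y_t(a_i)=\ell\,(1+z_i+O(\theta)),\qquad\mathbf x_t(b_i),\ \mathbf y_t(b_i)=\ell\,(1-z_i+O(\theta)).\tag{7}$$

With $\psi(v)=\mathbf y_{t+1}(v)/\mathbf y_t(v)$, the exact change of $z_i$ in one step is

$$\Delta z_i=\frac{(1-z_i^2)\,\big(\psi(a_i)-\psi(b_i)\big)}{(1+z_i)\psi(a_i)+(1-z_i)\psi(b_i)}.\tag{8}$$

The first update gives $\mathbf x_1(a_i)-\mathbf x_1(b_i)=O(1)$, so $z_i=O(1/L)$ at time 1. For $1\le t<t_0$, equation (5) shows that the numerator of (8) is $O(1/L)$ and the denominator is bounded below. Hence $z_i=O(\theta)$ at time $t_0$, and $\Vert\mathbf s(\mathbf y_{t_0})\Vert\le1/K$.

*Step 4: the drift.* By the choice of $n_i$, we have $c\kappa\ell^2/H_i=\gamma_i+O(L^{-2})$. Substituting (7) into (5) gives

$$\ell\big(\varphi(a_i)-\varphi(b_i)\big)=\frac{c\beta_i}2-\frac{2z_i}{1-z_i^2}+\gamma_i\big(\rho_i+(2+\rho_i)z_i\big)+2\sigma^2\sum_{j\ne i}\gamma_jM_{ij}(1+z_j)+O(\theta).$$

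The definitions of $\beta_i$ and $\gamma_i$ reduce this to

$$\frac{\ell\big(\varphi(a_i)-\varphi(b_i)\big)}{2\sigma^3}=-\frac{s_i^3}{1-\sigma^2s_i^2}+M_{ii}s_i+\sum_{j\ne i}\gamma_jM_{ij}s_j+q_i+O(\sigma).\tag{9}$$

If $\Vert\mathbf s\Vert\le K$, the right side is $F_i(\mathbf s)+O(\sigma^2K^5+\sigma)$.

In (8), the denominator is now $2+O(\theta)$, and $\psi(a_i)-\psi(b_i)=\eta_t\big(\varphi(a_i)-\varphi(b_i)+O(\theta/L)\big)$. Since $|F_i|\le2K^3$, we obtain

$$\Delta s_i=\frac{\eta_t\sigma^2}{\ell}\Big(F_i(\mathbf s)+O\big(\tfrac1{CK}\big)\Big).\tag{10}$$

Each step has size $O(\sigma^2K^3/L)\le1/K$. When $|s_i|\ge K-1$ the step points toward zero, because $(K-1)^3>K^2+K+1$. So $\Vert\mathbf s\Vert\le K$ persists, and with it $|z_i|\le1/2$. This closes the induction.

On this cube $F$ is $O(K^2)$-Lipschitz, so it changes by $O(1/(CK))$ within a step. For large $C$, (10) gives the error bound required of a trajectory. The total time is infinite because $\sum\eta_t=\infty$. □

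PROOF of *P2*. The $N$ hubs rank first and the small nodes rank last. By (7), each pair has one node with score at least $\ell(1-O(\theta))$, and one with score at most $\ell(1+O(\theta))$.

If $s_i\ge1/10$, then $a_i$ is strictly above the lower node of every pair. If $s_i\le-1/10$, it is strictly below the higher node of every pair. □

PROOF of *P3*. After rescaling, we have $\mathbf y=\mathbf x$ and $\mathbf x^+=\mathbf x+\boldsymbol\xi$ with $\Vert\boldsymbol\xi\Vert\le\theta$. In particular $\mathbf x\ge1/2$.

Solving the three inequalities (4) in turn, with $R=1$, gives the upper bounds of Step 1. The lower bounds follow as there. So $\mathbf x$ is tame, and by (6) it is settled.

Now $\varphi(v)=1+\boldsymbol\xi(v)/\mathbf x(v)$. Subtracting the two lines of (5) gives

$$\frac{1-\boldsymbol\xi(a_i)}{\mathbf x(a_i)}-\frac{1-\boldsymbol\xi(b_i)}{\mathbf x(b_i)}=O(1/L).$$

One of the two scores is $\Theta(L)$, so both are. Thus $z_i$ is bounded away from $\pm1$, and (9) applies with left side $O(\sigma)$.

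At a coordinate attaining $U=\Vert\mathbf s\Vert$, it gives $U^3\le2KU+K+1$, so $U\le K$. Then (9) gives $\Vert F(\mathbf s)\Vert=O(1/(CK))\le1/K$. □

**Removing the weights.** Scale the weights to integers and replace each node by $L^5$ copies. For an edge $uv$ of weight $w$, join copy $r$ of $u$ to copies $r,\dots,r+w-1$ of $v$, modulo $L^5$.

The result is a simple connected graph in which each copy of $u$ has degree $d(u)$. On vectors that are constant across copies, the rescaled updates are exactly those of the weighted graph. So P1 and P2 hold for RRW-a and RRW-b on this unweighted graph, with $k=2NL^5$.

## 4. DIVERGENCE AND HARDNESS

### 4.1 Challenges

Theorem 1 controls the velocity only up to an error, and errors accumulate over infinite time. We therefore need networks in which *every* trajectory behaves as intended. We also cannot choose the starting point, so the networks must initialize themselves.

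### 4.2 The Proposed Components

**The oscillator.** Let $\mathbf o=(0,1/4)$, $\mathbf e=\mathbf s-\mathbf o$, and $G(\mathbf s)=\mathbf s-\mathbf s^3$. The oscillator is the two-unit network with $K=50$ and

$$F(\mathbf s)=G(\mathbf s)-G(\mathbf o)+30\,(-e_2,e_1).$$

We write $|\mathbf e|$ for Euclidean length.

LEMMA 1. **Rotation.** *Every trajectory of the oscillator stays in the annulus $1/5\le|\mathbf e|\le4$, and the angle of $\mathbf e$ increases at a rate between 10 and 50. On the annulus, $\Vert F\Vert>1$.*

PROOF. Coordinate $j$ of $G(\mathbf s)-G(\mathbf o)$ is $e_j(1-D_j)$, where $D_j=e_j^2+3e_jo_j+3o_j^2\ge e_j^2/4$. The velocity error has length below $0.03$.

If $|\mathbf e|\le1/4$, then $D_j\le7/16$, so the radial part of $F$ is at least $9|\mathbf e|/16$. Everywhere, the radial part is at most $|\mathbf e|-|\mathbf e|^3/8$. Hence the velocity points strictly into the annulus near both boundary circles. The trajectory starts inside, so it stays inside.

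On the annulus $|1-D_j|\le19$. The tangential part of $F$ therefore lies between $11|\mathbf e|$ and $49|\mathbf e|$, which gives the other claims. □

**Switches.** A *switch* is a unit with field $s-s^3+I$, where the *input* $I$ is an affine function of other units. It is *high* if $s\ge6/5$ and *low* if $s\le-6/5$. We use the inequality

$$s-s^3+\tfrac35-\tfrac1{50}>\tfrac1{20}\qquad\text{for all }s\le\tfrac65.\tag{11}$$

LEMMA 2. **Switching.** *Along a trajectory, a switch stays in $[-2,2]$ if $|I|\le28/5$, and in $[-5,5]$ if $|I|\le100$. In either case, while $I\ge3/5$ it becomes high within time 130 and stays high. At a point with $\Vert F\Vert\le1/50$, a switch with $I\ge3/5$ is high. The symmetric statements hold for low.*

PROOF. The function $s^3-s$ equals 6 at $s=2$ and 120 at $s=5$, which gives the ranges. The rest follows from (11). □

A *NOR gate* on switches $s',s''\in[-2,2]$ is a switch with input $-(s'+s''+8/5)$. This input is at most $-4/5$ if either argument is high, whatever the other does. It is at least $4/5$ if both are low. Its magnitude is at most $28/5$, so the range $[-2,2]$ is preserved, even in circuits with feedback. We build NOT, AND and OR from NOR as usual.

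A *comparator* for a quantity $I$ with $|I|\le100$ is a switch with input $I$, followed by a switch whose input is the first switch. Its output lies in $[-2,2]$.

A *latch* with control lines $S,R$ consists of $Q=\mathrm{NOR}(R,\bar Q)$ and $\bar Q=\mathrm{NOR}(S,Q)$. It *stores 1* if $Q$ is high and $\bar Q$ is low.

- If $S$ is high and $R$ is low for time 260, it stores 1.
- It keeps storing 1 as long as $R$ stays low, whatever $S$ does. Indeed, both gate inputs then have the correct sign and magnitude at least $4/5>3/5$, so there is no first exit time.

Storing 0 is symmetric.

### 4.3 Proofs and Analysis

**Objective and Convergence.** The oscillator settles Problem 1. Part P3 shows that the failure is not caused by replacing visit counts with estimates.

THEOREM 2. **Divergence.** *Let $c,\alpha\in(0,1)$ be rational.*

*P1: There are an unweighted undirected graph and a budget $k$ such that, for both RRW-a and RRW-b, the scores do not converge and some node enters and leaves the top-k list infinitely often.*

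*P2: No objective exists on this graph.*

*P3: On some undirected graph with integer weights, the visit frequencies of the reinforced walk fail to converge with positive probability.*

PROOF of *P1*. Apply Theorem 1 to the oscillator and remove the weights. By Lemma 1, the signal $s_1(\mathbf y_t)$ is above $1/10$ infinitely often and below $-1/10$ infinitely often. So each copy of $a_1$ keeps entering and leaving the list. If $\mathbf x_t$ converged, then $\mathbf y_t$ and its signal would converge too. □

PROOF of *P2*. The RRW-b orbit stays in a compact set of positive vectors. Let $\mathbf x$ be a limit point. If $\Phi$ were an objective, then $\Phi(\mathbf x_t)$ would converge. Continuity would give $\Phi(T(\mathbf x))=\Phi(\mathbf x)$, and hence $T(\mathbf x)=\mathbf x$.

The vector $\mathbf x$ is constant across copies, so it would give a stationary vector of the weighted graph. Its signal lies in the annulus, where $\Vert F\Vert>1$. This contradicts P3 of Theorem 1. □

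PROOF of *P3*. Use the weighted oscillator graph. Constants in this proof may depend on that graph. Normalize count vectors to have sum $n/(1-c)$.

Because of restarts, every finite sequence of moves has positive probability. The vector $\mathbf y_{t_0}$ of RRW-b is positive and rational. So for arbitrarily large $m_0$, with positive probability, the normalized counts equal $\mathbf y_{t_0}$ when the total count is $m_0$. Condition on this event.

Divide the remaining steps into blocks of lengths $B_j=\lceil\zeta m_j\rceil$, where $m_{j+1}=m_j+B_j$ and $\zeta>0$ is small. Let $\mathbf y$ be the normalized counts at the start of a block, and let $\mathbf g$ be the normalized visits within it. The block replaces $\mathbf y$ by $(1-\eta)\mathbf y+\eta\mathbf g$, where $\eta=B_j/m_{j+1}\ge\zeta/2$.

Suppose $\mathbf y\ge1/2$. The transition probabilities then change by $O(\zeta)$ during the block. For each node, the number of visits minus the sum of their conditional probabilities is a martingale with bounded increments. By Chebyshev's inequality, except with probability $O(B_j^{-1/2})$,

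$$\Vert\mathbf g-\mathbf 1-c\mathbf A_{\mathbf y}'\mathbf g\Vert_1=O(\zeta+B_j^{-1/4}).$$

The map $\mathbf x\mapsto\mathbf 1+c\mathbf A_{\mathbf y}'\mathbf x$ contracts $\ell_1$ distances by the factor $c$. For small $\zeta$ and large $m_0$, the vector $\mathbf g$ is therefore within $\theta/2$ of its fixed point.

Steps of (3) with $\eta_t=0$ converge to the same fixed point. So the block is reproduced by finitely many such steps, followed by one step with $\eta_t=\eta$ and $\Vert\boldsymbol\xi_t\Vert\le\theta$. This also preserves $\mathbf y\ge1/2$.

The $B_j$ grow geometrically, so the failure probabilities sum to less than $1/2$ for large $m_0$. If no block fails, the counts at the ends of blocks follow a run. By Theorem 1 and Lemma 1, they do not converge. □

**Predicting the List.** The oscillator can also serve as the clock of a computer.

THEOREM 3. **Hardness of Prediction.** *For all rational $c,\alpha\in(0,1)$, Problem 2 is PSPACE-hard on unweighted undirected graphs, for both RRW-a and RRW-b.*

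PROOF. A polynomial-space computation can be encoded by a polynomial-size circuit $\mathrm{next}:\{0,1\}^B\to\{0,1\}^B$. When the circuit is iterated from $0^B$, the first bit is eventually constant and equals the answer. We build a network with $N$ units that performs this iteration.

*Slow units.* Choose $\lambda$, the reciprocal of a polynomially bounded integer, with $130N\lambda^2\le10^{-4}$. The number $N$ will not depend on $\lambda$. Call $\lambda^2\tau$ *slow time*.

Substituting $\mathbf s=\lambda\hat{\mathbf s}$ turns the field $-\mathbf s^3+\lambda^2\mathbf M\mathbf s+\lambda^3\mathbf q$ into $-\hat{\mathbf s}^3+\mathbf M\hat{\mathbf s}+\mathbf q$ in slow time. In this way we include a slow oscillator $(\hat s_1,\hat s_2)$ and a slow ramp $\hat r$ with field $1000-\hat r^3$.

Take $K$ to be a sufficiently large, polynomially bounded multiple of $50\lambda^{-3}$. The slow variables then start within $10^{-4}$ of zero and have velocity error at most $1/50$, so Lemma 1 applies. The ramp stays in $[-1,11]$. It is below $7/5$ until slow time $0.001$, and above $13/5$ from slow time $0.003$ on.

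*Registers.* Add three comparators:

- $\mathrm{reset}$, for the quantity $2-\hat r$;
- $\mathrm{lock}_X$, for the quantity $24(1/8+\hat s_1)$;
- $\mathrm{lock}_Y$, for the quantity $24(1/8-\hat s_1)$.

Thus $\mathrm{lock}_Y$ is driven high when $\hat s_1\le1/10$, and low when $\hat s_1\ge3/20$. The mirror image holds for $\mathrm{lock}_X$.

Add two registers $X,Y$ of $B$ latches each. The data for $Y$ is $\mathrm{next}(X)$, and the data for $X$ is $Y$. A latch with data bit $D$ has controls $S=\neg\mathrm{lock}\wedge D$ and $R=\neg\mathrm{lock}\wedge\neg D$. In $X$, we replace $R$ by $R\vee\mathrm{reset}$. By Lemma 2, any propagation through comparators and gates into a latch takes slow time at most $10^{-4}$.

*Correctness.* The oscillator's angle starts within $0.001$ of $-\pi/2$. Let *half-turn* $m$ end when the angle reaches $\pi/2+m\pi$, and let its *midpoint* be the time when the angle is $m\pi$. For even $m$, call $X$ the source and $Y$ the target. For odd $m$, exchange them.

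During half-turn 0, the register $X$ is locked. The reset makes it store $0^B$ from slow time $0.001$ to the end of that half-turn. The reset is low from slow time $0.004$ on, before the angle reaches $-1/2$.

We claim that the target of half-turn $m$ stores the correct value from that half-turn's midpoint to the end of half-turn $m+1$. By induction, its data is correct throughout half-turn $m$, or from slow time $0.002$ if $m=0$. There are three stages.

1. In the half radian before the midpoint, $|\hat s_1|\ge\frac15\cos\frac12>\frac3{20}$. This lasts for slow time at least $0.01$, so the target is unlocked and loaded.
2. Until half-turn $m$ ends, the correct data keeps each latch's opposing control line low, whatever the lock does.
3. Within $1/40$ radian of the end, $|\hat s_1|\le1/10$. This lasts for slow time at least $5\cdot10^{-4}$. So both control lines are low before half-turn $m+1$ begins, and they stay low until it ends.

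This proves the claim. For $m\ge1$, the opposing control line is low throughout half-turn $m$. Hence a latch whose bit does not change never leaves its state.

The unit $Q$ of the first latch of $X$ is therefore eventually high if the computation accepts, and eventually low otherwise. Apply P2 of Theorem 1 and remove the weights. The graph has polynomial size. □

Taking the circuit to be a binary counter gives an unconditional consequence. A node's membership in the list can take $2^{n^{\Omega(1)}}$ iterations to settle.

**Finding a Stationary State.** Theorem 3 concerns the two iterations. The next result applies to every algorithm.

We use the theorem of Deligkas, Fearnley, Hollender and Melissourgos [4] that PURE-CIRCUIT is PPAD-complete. An instance is a circuit, possibly with cycles, in which each variable is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy two kinds of gates:

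- A NOR gate outputs 0 if either input is 1, and outputs 1 if both inputs are 0.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

THEOREM 4. **Hardness of Stationarity.** *For all rational $c,\alpha\in(0,1)$ there are constants $\varepsilon>0$ and $D$ such that Problem 3 with tolerance $\varepsilon$ is PPAD-complete on undirected graphs with degrees and integer weights at most $D$. It is PPAD-hard even to order the nodes consistently with some $\varepsilon$-stationary vector.*

PROOF. The map $T$ sends the simplex of probability vectors $\mathbf x\ge(1-c)\mathbf p$ into itself. On this simplex it is computable in polynomial time and has Lipschitz constant $\mathrm{poly}(n)$. Finding an approximate fixed point of such a map is in PPAD [8].

For hardness, give each circuit variable $v$ the following switches:

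- a main switch $g_v$;
- two *readers* $r_v^+$ and $r_v^-$, with inputs $2g_v-7/5$ and $2g_v+7/5$;
- a binary tree of *buffers* below $g_v$, each with input twice its parent, and with one final buffer for each use of $v$.

For a NOR gate, the main switch of its output is the NOR of the two input buffers. For a PURIFY gate with input buffer $w$, the main switches of its outputs have inputs $w+3/5$ and $w-3/5$.

This is a network with $K=50$. So its graph has bounded degrees and weights, and $\varepsilon=(1-c)\theta$ is a constant.

Let $\mathbf s$ be the signal of an $\varepsilon$-stationary vector. By Theorem 1, $\Vert F(\mathbf s)\Vert\le1/50$. A coordinate attaining $U=\Vert\mathbf s\Vert$ gives $U^3\le3U+8/5+1/50$, so $U\le2$.

Given an ordering consistent with this vector, decode each variable as follows. Assign $v=1$ if the $a$-node of $r_v^+$ precedes its $b$-node. Assign $v=0$ if the $b$-node of $r_v^-$ precedes its $a$-node. Otherwise assign $\bot$.

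If $v=1$, then $r_v^+$ is not low. By Lemma 2, $g_v>2/5$, and so all buffers of $v$ are high. Symmetrically, $v=0$ implies that $g_v<-2/5$ and all its buffers are low. In particular, the two cases exclude each other. Conversely, a high $g_v$ makes $r_v^+$ high and gives $v=1$, while a low $g_v$ gives $v=0$.

It follows that the NOR constraints hold. For PURIFY, the first output is high if $w\ge0$, and the second is low if $w\le0$. If $w$ is high or low, both outputs agree with it. So the assignment solves the instance. □

### 4.4 Discussion - Comparisons

The restarts are what destroy the objective. Without them, Pemantle's quadratic function [9] also works for the discrete pointwise update.

LEMMA 3. **Objective without Restarts.** *If $c=1$, then $\Phi(\mathbf x)=\mathbf x'\mathbf W\mathbf x$ is an objective on every connected undirected graph.*

PROOF. Let $\mathbf m=\mathbf W\mathbf x$ and $\varphi(v)=T(\mathbf x)(v)/\mathbf x(v)$. By symmetry of $\mathbf W$ and Jensen's inequality,

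$$\log\varphi(v)=\log\sum_u\mathbf A_{\mathbf x}(v,u)\frac{\mathbf m(v)}{\mathbf m(u)}\ \ge\ \sum_u\mathbf A_{\mathbf x}(v,u)\log\frac{\mathbf m(v)}{\mathbf m(u)}.$$

Draw $(u,v)$ with probability proportional to $\mathbf W(u,v)\mathbf x(u)\mathbf x(v)$. This distribution is symmetric, so $\mathbb E\log\varphi(v)\ge0$. Hence

$$\frac{\Phi(T(\mathbf x))}{\Phi(\mathbf x)}=\mathbb E\,[\varphi(u)\varphi(v)]\ \ge\ \exp\big(2\,\mathbb E\log\varphi(v)\big)\ \ge\ 1.$$

Equality forces $\mathbf m$ to be constant on each closed neighborhood, and then $\varphi=1$. □

Table 2 compares our results with the status recorded in [12].

**Table 2: Worst-case status on undirected graphs.**

| Method | Overall objective | Convergence | Computation |
|---|---|---|---|
| RRW, as known in [12] | Unknown | Unknown | Linear time per iteration |
| RRW, rational $c,\alpha\in(0,1)$ | No continuous one for RRW-b | Fails for both versions | Eventual membership is PSPACE-hard; approximate stationarity is PPAD-complete on weighted graphs |
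| DRAGON [12] | Goodness measure | Stops after $k$ selections | Polynomial time, ratio $1-1/e$ |

Our graphs are very large, and we have not optimized their constants. The results rule out general guarantees. They do not say how often DivRank diverges on real data.

## 5. RELATED WORK

**Diversified Ranking.** Mei, Guo and Radev [7] introduced DivRank and explained its steps by an objective that changes with time. Decayed DivRank [5] is a later variant. DRAGON [12] and GenDeR [6] instead start from a fixed submodular objective. We know of no earlier divergence or hardness result for DivRank on undirected graphs.

**Reinforced Walks.** Pemantle [9] analyzed vertex-reinforced walks with symmetric weights. Benaïm [2] related such walks to differential equations and showed that visit frequencies need not converge for nonsymmetric weights. Our block argument in Theorem 2 is an elementary form of that method. The new point is that divergence occurs with symmetric weights once uniform restarts are added.

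**Market Equilibria.** Equation (1) can be read as the spending rule of a buyer who wants goods in fixed proportions, with $\mathbf y$ as the prices. Stationary states are then equilibria of a Leontief economy in which a fraction $1-c$ of income is redistributed. The closest precedents for our results come from this setting without redistribution. Scarf [10] gave unstable price dynamics, and Codenotti, Saberi, Varadarajan and Ye [3] encoded two-player games. Both use nonsymmetric matrices. For symmetric ones, Zhu, Dang and Ye [13] gave a fully polynomial approximation scheme.

**Computation by Dynamical Systems.** Šíma and Orponen [11] simulated space-bounded computation in continuous-time networks by using a clock. Andrade, Frongillo and Piliouras [1] showed that replicator dynamics can approximate general dynamical systems. Latches and two-phase clocks are standard in circuit design. Our contribution is Theorem 1, which realizes these components inside DivRank despite its symmetric weights, prescribed loops and uniform restarts.

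## 6. CONCLUSION

We have answered the objective and convergence questions that Tong et al. raised about DivRank. For all rational $c,\alpha\in(0,1)$, in the worst case over undirected graphs:

1. Neither version converges, and the pointwise version has no continuous objective (Theorem 2).
2. Eventual top-k membership is PSPACE-hard to predict (Theorem 3).
3. With bounded integer weights, an approximate stationary state is PPAD-complete to find (Theorem 4).

Unless every problem in PPAD can be solved in polynomial time, an efficient method with a general guarantee must therefore change the stationary equation itself.
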